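# One Fixpoint per Population: A Sharp Concavity Threshold for Gaussian Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nearest-neighbors medians clustering rests on a univariate theorem: a strictly unimodal population has a single fixpoint, whatever the proportion α of neighbors. We obtain a counterpart in every dimension $p\ge2$ for Gaussian-weighted local means. If $f$ is a density with convex support on which $f^{-1/(p-1)}$ is convex, then every Gaussian smoothing of $f$ has exactly one critical point. Mean shift and its α-nearest-neighbors version each have a unique fixpoint, which attracts every starting value. No symmetry, smoothness or moments are assumed, and the exponent cannot be improved. For fixed α, large samples from such a population almost surely have no spurious fixpoints, and sufficiently separated populations of size larger than α are recovered without merging. For coordinate-wise medians, uniqueness fails in the plane even for strictly log-concave densities.

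**Keywords:** cluster analysis; mean shift; nearest neighbors; strong unimodality; moment measures

## 1. INTRODUCTION

Mode-seeking algorithms move each observation toward a denser region and count the limiting points. The count is meaningful only if a single population produces a single limit. Peña, Viladomat and Zamar [1] proved this for their algorithm ATTRACTORS in one dimension: for a strictly unimodal density and any proportion α of neighbors, the local median has one fixpoint and every point converges to it. This is why α can be chosen from the size of the smallest cluster of interest, without knowing its shape. They left open the multivariate case and the problem of spurious fixpoints.

The same question arises for mean shift [2,3], whose fixpoints are the critical points of a smoothed density. Consistency results such as those in [4] let the bandwidth tend to zero. At an arbitrary fixed bandwidth, the univariate answer is the theorem of Ibragimov [5]: convolution with a log-concave kernel preserves unimodality. In higher dimensions Gaussian smoothing can create modes [6].

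Two classical hypotheses prevent this. One is log-concavity [7], which excludes heavy tails. The other is central symmetry together with convex contours [8], which excludes skewness. Between log-concavity and mere convexity of the contours lies Borell's scale, in which $f^{-1/\beta}$ is convex for some $\beta>0$. For a flat convex window of fixed size, the inequalities of [9,10] keep the contours convex when $\beta\ge p$; see [11] for a recent use. For Gaussian windows this approach is impossible. Ishige, Salani and Takatsu [12] showed that when $p\ge2$, smoothing can destroy the convexity of the contours for every finite β.

In this paper we show that the uniqueness of the mode survives nevertheless, and we find the exact threshold on this scale: $\beta=p-1$. Formally setting $p=1$ gives $\beta=0$, which corresponds to all unimodal densities, as in [1] and [5]. To our knowledge, no finite β was previously known to suffice for Gaussian windows without symmetry.

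The proof uses the moment measures of Cordero-Erausquin and Klartag [13]. Bounds on the Hessian of the moment map, and their use as Stein kernels, are known under convexity or curvature assumptions on the potential [14–16]. The measures that arise here are not log-concave. We impose the desired Hessian bound as a constraint in the variational problem of [13] and then show that the constraint is inactive. Related combinations of constrained transport and convex order appear in [17,18]. The new step is a determinant argument that gains one dimension and gives the exponent $p-1$.

Section 2 defines the iteration and the class of populations. Section 3 states the main results, and Section 4 applies them to samples and to the choice of α. Section 5 gives examples, including the failure of coordinate-wise medians, and Section 6 concludes. All proofs are in the Appendix.

## 2. GAUSSIAN NEIGHBORHOODS AND CLUSTER ANALYSIS

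Let $P$ be a probability measure on $\mathbb R^p$, $p\ge2$, and let $0<\alpha<1$. In [1], the local median $g_\alpha(x)$ is the coordinate-wise median of $P$ restricted to the ball $B_x$ with center $x$ and mass α. We replace the ball by a Gaussian window of the same mass. For $h>0$ put

$$A(x,h)=\int e^{-|y-x|^2/2h^2}\,dP(y).$$

Let $m_h(x)$ and $\Sigma_h(x)$ be the mean and covariance of the probability measure proportional to $e^{-|y-x|^2/2h^2}dP(y)$. The map $m_h$ is the mean shift with bandwidth $h$. Up to a constant factor, $A(\cdot,h)$ is the Gaussian smoothing of $P$.

**DEFINITION 1:** If $P(\{x\})<\alpha$, let $d(x)$ be the unique solution of $A(x,d(x))=\alpha$. The *α-nearest-neighbors Gaussian mean* at $x$ is $G_\alpha(x)=m_{d(x)}(x)$. A *fixpoint* is a solution of $G_\alpha(x)=x$.

*The iteration:* For a sample, $P$ is the empirical measure. At the current point $x_k$, the bandwidth is chosen so that the weights of the $n$ observations add up to $\alpha n$, and $x_{k+1}$ is their weighted mean. As in [1], the observations themselves are never updated and α is the only parameter. Calibrating a kernel by its total weight is familiar from neighbor embeddings [19].

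**DEFINITION 2:** For $\beta>0$, a probability density $f$ belongs to $\mathcal C_\beta$ if $f=V^{-\beta}$ on an open convex set $S$ and $f=0$ elsewhere, where $V:S\to(0,\infty)$ is convex.

These classes are affine invariant, grow as β decreases, and contain all log-concave densities. By [9,10], every one-dimensional projection of a density in $\mathcal C_{p-1}$ is unimodal.

## 3. THEORETICAL RESULTS

At a fixpoint, the weighted population is centered at the center of the window. Theorem 1 shows that this centering alone forces it to be more concentrated than the window.

**THEOREM 1:** Let $f\in\mathcal C_{p-1}$, and suppose that the probability measure μ with density proportional to $f(z)e^{-|z|^2/2}$ has mean zero. Then:

(a) There is a convex function ψ with 1-Lipschitz gradient such that $e^{-\psi}$ is a probability density and $\nabla\psi(X)\sim\mu$ when $X$ has that density.

(b) Every eigenvalue of the covariance matrix of μ is strictly less than 1.

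(c) $\int k\,d\mu\le E\,k(W)$ for every convex $k:\mathbb R^p\to\mathbb R$, where $W$ is standard normal.

For log-concave $f$, part (c) is the inequality of Hargé [20]. Part (b) says that the smoothed density has no saddle points, and it leads to our main result.

**THEOREM 2:** Let $P$ have density $f\in\mathcal C_{p-1}$. For every $h>0$, the function $A(\cdot,h)$ has exactly one critical point, which is a nondegenerate global maximum. Its strict upper level sets are connected. The iteration $x_{k+1}=m_h(x_k)$ converges to the maximum from every $x_0\in\mathbb R^p$.

By affine invariance, the same holds for a Gaussian kernel with any nonsingular covariance matrix. Thus a second mode of the smoothed population, at any bandwidth, rules out a single population in $\mathcal C_{p-1}$. In the language of the heat equation, such initial data have a single hot spot at all positive times.

The next result is the counterpart of Theorems 1–3 of [1].

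**THEOREM 3:** Let $P$ have density $f\in\mathcal C_{p-1}$. For every $0<\alpha<1$, the map $G_\alpha$ has a unique fixpoint $x^*$, and $x_{k+1}=G_\alpha(x_k)$ converges to $x^*$ from every $x_0\in\mathbb R^p$. Moreover $\|DG_\alpha(x^*)\|<1$, so the convergence is eventually geometric.

Below the threshold the number of fixpoints is unbounded, for medians as well as for means.

**THEOREM 4:** Let $0<\beta<p-1$ and $N\ge1$. For every sufficiently small α there is a bounded density $f\in\mathcal C_\beta$, with bounded support, such that:

(a) $A(\cdot,h)$ has at least $N$ local maxima for $h=\alpha/\sqrt{2\pi}$;

(b) $G_\alpha$ has at least $N$ fixpoints;

(c) the local median on $B_x$, whether coordinate-wise or spatial, has at least $N$ fixpoints.

By rescaling, (a) can be achieved for any prescribed bandwidth.

## 4. THE CHOICE OF α

We now consider a population that represents a proportion $q$ of the data. Recall that $P_n\to qP$ *vaguely* if integrals of continuous functions vanishing at infinity converge. This covers sampling error and vanishing contamination, as well as other clusters that move far away.

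**THEOREM 5:** Let $P$ have density in $\mathcal C_{p-1}$, let $0<\alpha<q\le1$, and let $x^*$ be the fixpoint of $G_{\alpha/q}$ for $P$. Let $P_n$ be probability measures with $P_n\to qP$ vaguely, and let $D$ be any closed ball centered at $x^*$. For all large $n$, the map $G_\alpha$ for $P_n$ has exactly one fixpoint $x_n^*$ in $D$, and the iteration converges to it from every point of $D$. Moreover $x_n^*\to x^*$. If $q=1$, one may take $D=\mathbb R^p$.

**COROLLARY 1:** Fix $0<\alpha<1$ and sample independently from a density in $\mathcal C_{p-1}$. Almost surely, for all large $n$, the sample map $G_\alpha$ has exactly one fixpoint in $\mathbb R^p$, and it attracts every starting value.

In particular, isolated observations in a heavy tail do not produce fixpoints.

**COROLLARY 2:** Let $f_1,\dots,f_g\in\mathcal C_{p-1}$ have mixing weights $\pi_j>\alpha$, and let $0<\delta<\alpha/3$. There is $L$, depending on the $f_j$, the $\pi_j$, α and δ, with the following property. Sample independently from $\sum_j\pi_jf_j(\cdot-a_j)$, where $|a_i-a_j|\ge L$ for $i\ne j$. Almost surely, for all large $n$, exactly $g$ fixpoints attract at least $\alpha n/3$ observations. They correspond to the $g$ populations, and all but at most $\delta n$ observations converge to the fixpoint of their own population.

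For well-separated populations in $\mathcal C_{p-1}$, it is therefore enough to take α below the smallest cluster size, even when the clusters are skewed. The discarding rule of [1] then gives the right number of clusters, and no merging step is needed.

## 5. EXAMPLES

The class $\mathcal C_{p-1}$ contains the elliptical Student densities and the multivariate Pareto densities, proportional to $(1+x_1+\dots+x_p)^{-p-\nu}$ on the positive orthant, for all $\nu>0$. It is closed under restriction to open convex sets, so it also contains their truncations. Unbounded densities are allowed, for instance a multiple of $|x|^{1-p}$ on a bounded open convex set with the origin on its boundary.

The next example explains why the iteration of [1] has to be changed.

**PROPOSITION 1:** For every $0<\alpha<1$ there is a centrally symmetric, strictly log-concave density in the plane for which the coordinate-wise local median $g_\alpha$ has at least three fixpoints.

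Our last example shows that Theorem 2 contains the dimensional Brunn–Minkowski inequality for the standard Gaussian measure $\gamma_n$.

**COROLLARY 3:** The function $c(K)=\max_y\gamma_n(K-y)^{1/n}$ is concave under Minkowski combinations of convex bodies in $\mathbb R^n$.

This corollary is not new. For symmetric bodies it is the Gardner–Zvavitch conjecture, proved by Eskenazis and Moschidis [21]. In general it follows from the extension to bodies with Gaussian barycenter at the origin, due to Han and Zhu; see [22].

## 6. CONCLUSIONS

With Gaussian neighborhoods, the principle of one fixpoint per population holds in every dimension on $\mathcal C_{p-1}$, and on no larger class $\mathcal C_\beta$. Two questions remain.

1. For coordinate-wise medians the principle is false. For the spatial median on a ball we have shown only that $\beta\ge p-1$ is necessary, and we do not know whether it is sufficient.

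2. The results of Section 4 are asymptotic. We give no explicit bounds on the sample size or on the separation $L$.

## APPENDIX

### PROOF OF THEOREM 1

*Proof:* Write $\mu(z)=cV(z)^{1-p}e^{-|z|^2/2}$ on $S$. All moments of μ are finite. Also $0\in S$, because 0 is the mean of μ.

*Step 1: a constrained variational problem.* Let $\mathcal W$ be the set of lower semicontinuous convex functions $w:\mathbb R^p\to(-\infty,\infty]$ with $\int w\,d\mu<\infty$. Such functions are finite on $S$. Define

$$\psi_w(x)=\max_z\{x\cdot z-|z|^2/2-w(z)\},\qquad \Lambda(w)=\int e^{-\psi_w},\qquad J(w)=\log\Lambda(w)-\int w\,d\mu .$$

Since μ is centered, adding an affine function to $w$ does not change $J$. We may thus normalize $w\ge0$ and $w(0)=0$.

Let $M=\int w\,d\mu$. The density of μ is bounded below on compact subsets of $S$, and a convex function is at most its average over a ball. Hence $w\le C_DM$ on each compact $D\subset S$. Taking for $D$ a ball of radius ρ around 0 gives

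$$\psi_w(x)\ge\max\{0,\ \rho|x|-\rho^2/2-C_DM\}.\tag{A.1}$$

Therefore $J(w)\le C+p\log(1+M)-M$, and $M$ is bounded along a normalized maximizing sequence $w_j$.

A subsequence converges locally uniformly on $S$. Extend the limit by $+\infty$ outside $S$ and let $w$ be its lower semicontinuous closure. Fatou's lemma gives $\int w\,d\mu\le\liminf\int w_j\,d\mu$. Also $\psi_w\le\liminf\psi_{w_j}$, so (A.1) and the reverse Fatou lemma give $\Lambda(w)\ge\limsup\Lambda(w_j)$. Thus $w$ is a normalized maximizer of $J$.

Write $\psi=\psi_w$, $\nu=e^{-\psi}/\Lambda(w)$, $T=\nabla\psi$ and $R(x)=x-T(x)$. We use the standard properties of proximal maps [23, Section 31]:

- $T(x)$ is the unique minimizer of $w(z)+|x-z|^2/2$.
- The minimum value $\eta(x)=|x|^2/2-\psi(x)$ is convex, with gradient $R$.
- $T$ and $R$ are 1-Lipschitz.
- $T(x)=z$ if and only if $x-z\in\partial w(z)$.

With $w^*$ the Legendre transform of $w$, it follows that

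$$\psi(x)=|T(x)|^2/2+w^*(R(x)).\tag{A.2}$$

Let $X\sim\nu$ and $Y=T(X)$. By (A.1), $X$ has all moments. For (a) we must prove that $Y\sim\mu$.

*Step 2: first-order conditions.* Let $k$ be either a Lipschitz convex function or $k=-w$. For $0<\epsilon\le1/2$ the function $w+\epsilon k$, read as $(1-\epsilon)w$ in the second case, belongs to $\mathcal W$. Denote the corresponding objects by $\psi_\epsilon$ and $T_\epsilon$. Then $\psi-\psi_\epsilon\ge\epsilon\,k\circ T_\epsilon$, and Jensen's inequality gives

$$0\ge J(w+\epsilon k)-J(w)\ge\epsilon\Big\{E\,k(T_\epsilon(X))-\int k\,d\mu\Big\}.$$

Fix $x$ and put $\Phi(z)=w(z)+|x-z|^2/2$. By strong convexity and the minimality of $T_\epsilon(x)$,

$$\tfrac12|T_\epsilon(x)-T(x)|^2\le\Phi(T_\epsilon(x))-\Phi(T(x))\le\epsilon\{k(T(x))-k(T_\epsilon(x))\}.$$

If $k$ is Lipschitz, this yields $|T_\epsilon-T|\le2\epsilon\operatorname{Lip}(k)$. If $k=-w$, comparison with $z=0$ gives $0\le w(T_\epsilon(x))\le|x|^2$. The display then shows that $T_\epsilon(x)\to T(x)$ and $w(T_\epsilon(x))\to w(T(x))$. By dominated convergence,

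$$E\,k(Y)\le\int k\,d\mu\quad\text{for all Lipschitz convex }k,\qquad\qquad \int w\,d\mu\le E\,w(Y)<\infty.\tag{A.3}$$

*Step 3: a martingale that preserves $R$.* Strassen's theorem [24] states that two laws with finite means that are ordered as in the first part of (A.3) admit a martingale coupling. So we can construct $Z\sim\mu$ with $E(Z\mid X)=Y$. Since $S$ is open and convex, $Y\in S$ almost surely.

Put $Q=R(X)\in\partial w(Y)$. The variable $w(Z)-w(Y)-Q\cdot(Z-Y)$ is nonnegative, and by (A.3) its expectation is at most zero. It therefore vanishes, which implies $Q\in\partial w(Z)$. Consequently $X'=Z+Q$ satisfies

$$T(X')=Z,\qquad R(X')=R(X),\qquad E(X'\mid X)=X.\tag{A.4}$$

For almost every $z\in S$, the function $w$ is differentiable at $z$, and $T^{-1}(z)$ is the single point $z+\nabla w(z)$. The area formula for Lipschitz maps [25, Section 3.3] then shows that $X'$ has density $\mu(T(x))\det DT(x)$. Let $r$ be the ratio of this density to ν. By (A.2), for almost every $x$,

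$$r(x)=\Big\{\frac{b(R(x))}{V(T(x))}\Big\}^{p-1}\det DT(x),\qquad\text{where } b(v)^{p-1}=c\,\Lambda(w)\,e^{w^*(v)}.\tag{A.5}$$

It suffices to show that $r=1$ almost everywhere. Indeed, $X$ and $X'$ then have the same law, and hence so do $Y$ and $Z$.

*Step 4: the determinant on a fiber.* The fiber $F_v=\{x:R(x)=v\}$ is the set of minimizers of $\eta(x)-v\cdot x$. It is convex, and η is affine on it. For all $x,u\in\mathbb R^p$ define

$$H(x,u)=\liminf_{j\to\infty}j^2\{\psi(x+u/j)+\psi(x-u/j)-2\psi(x)\}\in[0,|u|^2].$$

The $j$th term equals $|u|^2-j^2\{\eta(x+u/j)+\eta(x-u/j)-2\eta(x)\}$, which is concave in $x$ on each fiber. Hence $H(\cdot,u)$ is concave on each fiber. So is the bounded Borel function

$$\Gamma(x)=\inf\frac1{p-1}\sum_{i=1}^{p-1}H(x,u_i),$$

where the infimum runs over a fixed countable dense set of tuples $(u_1,\dots,u_{p-1})$ with Gram determinant 1.

At almost every $x$, the matrix $DT(x)$ exists and is symmetric, with eigenvalues $0\le\lambda_1\le\dots\le\lambda_p\le1$, and $H(x,u)=u^TDT(x)u$. At such a point

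$$\Gamma(x)=(\lambda_1\cdots\lambda_{p-1})^{1/(p-1)}.$$

The lower bound follows from the arithmetic–geometric mean inequality and eigenvalue interlacing. It is approached by rescaled eigenvectors.

Let $\mathcal V$ be the set of $v$ whose fiber has more than one point. It is σ-compact, being a continuous image of $\{(x,x'):x\ne x',\ R(x)=R(x')\}$. If $R(x)\in\mathcal V$, then $R$ is constant on a segment starting at $x$, so $\lambda_p=1$. We obtain the key identity

$$\det DT=\Gamma^{p-1}\quad\text{almost everywhere on }\{R\in\mathcal V\}.\tag{A.6}$$

*Step 5: conclusion of (a).* If $Q\notin\mathcal V$, then $X'=X$ by (A.4). So $r=1$ almost everywhere on $\{R\notin\mathcal V\}$.

On $T^{-1}(S)$ define

$$\Theta(x)=V(T(x))-b(R(x))\,\Gamma(x).$$

On $F_v$ we have $T(x)=x-v$, and $b(R(x))$ is constant. Hence Θ is convex on the convex set $F_v\cap(S+v)$, which contains both $X$ and $X'$ when $Q=v$. By (A.5) and (A.6),

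$$\Theta=(V\circ T)\,\{1-r^{1/(p-1)}\}\quad\text{almost everywhere on }\{R\in\mathcal V\}.$$

For $\ell>0$, let χ be the indicator of the event $\{Q\in\mathcal V,\ b(Q)\le\ell\}$. By (A.4), it is the same function of $X$ as of $X'$. Both $\chi\Theta(X)$ and $\chi\Theta(X')$ are integrable, since $V^{2-p}\le1+V^{1-p}$ gives $E\,V(Y)\le E\,V(Z)<\infty$.

Jensen's inequality holds for a Borel convex function on a convex subset of $\mathbb R^p$ without any continuity assumption [26, Section 10.2]. Applying it conditionally on $X$, we get

$$0\le E\big[\chi\{\Theta(X')-\Theta(X)\}\big]=E\big[\chi\,\Theta(X)\{r(X)-1\}\big]=-E\big[\chi\,V(Y)\{r(X)^{1/(p-1)}-1\}\{r(X)-1\}\big].$$

The product of the last two factors in braces is positive unless $r(X)=1$. Letting $\ell\to\infty$ shows that $r=1$ almost everywhere. Adding $\log\Lambda(w)$ to ψ proves (a).

*Step 6: parts (b) and (c).* Since $\nabla\nu=-T\nu$, integration by parts gives

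$$\operatorname{Cov}(\mu)=E\,T(X)T(X)^T=E\,DT(X)=I-E\,DR(X).$$

Here $DR$ is positive semidefinite. If 1 were an eigenvalue with eigenvector $u$, then $DR\,u=0$ almost everywhere, and $R$ would be invariant under translations along $u$. By (A.2),

$$c=c\int f=E\,e^{|Y|^2/2}=\Lambda(w)^{-1}\int e^{-w^*(R(x))}\,dx .$$

The last integrand would be positive and invariant along $u$, so the integral would be infinite. This contradiction proves (b).

For (c), first let $k$ be smooth and convex with bounded Hessian. Take $W$ independent of $X$ and put $W_t=\sqrt t\,W+\sqrt{1-t}\,Y$. Integration by parts in $W$ and in $X$ gives

$$\frac{d}{dt}E\,k(W_t)=\tfrac12E\operatorname{tr}\{\nabla^2k(W_t)\,DR(X)\}\ge0 .$$

Mollification extends the resulting inequality to Lipschitz convex $k$, and monotone convergence extends it to all convex $k$. ■

### PROOF OF THEOREM 2

*Proof:* Differentiation under the integral gives

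$$\nabla_xA=h^{-2}A\,(m_h(x)-x),\qquad Dm_h=h^{-2}\Sigma_h.\tag{A.7}$$

If $x$ is a critical point, Theorem 1 applies to the density $h^pf(x+hz)$ and yields $\|Dm_h(x)\|<1$. Also $\nabla_x^2A=h^{-2}A\,(Dm_h-I)$ at $x$. Thus every critical point is a nondegenerate maximum and a locally attracting fixpoint of $m_h$.

Jensen's inequality for the weighted measure gives the usual ascent property,

$$A(m_h(x),h)\ge A(x,h)\exp\{|m_h(x)-x|^2/2h^2\}.\tag{A.8}$$

The function $A(\cdot,h)$ is positive, bounded and vanishes at infinity. So each orbit is bounded, its steps tend to zero, and its limit points are fixpoints. Since fixpoints are attracting, the orbit converges.

The basins of the fixpoints are therefore disjoint open sets covering the connected space $\mathbb R^p$, so there is exactly one. Finally, each component of $\{A(\cdot,h)>t\}$, $t>0$, contains a local maximum, so there is at most one component. ■

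### PROOF OF THEOREM 3

*Proof:* Since $\partial_hA>0$, the function $d$ is smooth and $\nabla d=-\nabla_xA/\partial_hA$. By (A.7), the fixpoints of $G_\alpha$ are the critical points of $d$. Also $d(x)\to\infty$ as $|x|\to\infty$, so $d$ has a minimum and a fixpoint exists.

By Theorem 2, a fixpoint $x$ is the unique maximizer of $A(\cdot,d(x))$. Hence $\max_yA(y,d(x))=\alpha$. The function $h\mapsto\max_yA(y,h)$ is strictly increasing, so α determines $d(x)$, which in turn determines $x$.

By (A.8), $d(G_\alpha(x))<d(x)$ unless $x=x^*$. Every orbit is therefore bounded, and each of its limit points $y$ satisfies $d(G_\alpha(y))=d(y)$. Thus $y=x^*$. Finally, $\nabla d(x^*)=0$ gives $DG_\alpha(x^*)=Dm_h(x^*)$ with $h=d(x^*)$, and this matrix has norm less than 1. ■

### PROOF OF THEOREM 4

*Proof:* Put $\omega=2\pi(N+1)$ and $\theta(t)=1+\delta\cos\omega t$ on $(1,2)$. Write points as $(t,y)\in\mathbb R\times\mathbb R^{p-1}$, and define

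$$f_\epsilon(t,y)=\frac{\theta(t)}{v_{p-1}(\epsilon t)^{p-1}}\quad\text{on the convex set }\{1<t<2,\ |y|<\epsilon t\},$$

where $v_{p-1}$ is the volume of the unit ball of $\mathbb R^{p-1}$. Then $f_\epsilon^{-1/\beta}$ is a multiple of $t^\kappa\theta(t)^{-1/\beta}$, with $\kappa=(p-1)/\beta>1$. Since $(t^\kappa)''$ is bounded away from zero on $[1,2]$, we can fix $\delta>0$ so small that $f_\epsilon\in\mathcal C_\beta$ for all ε. As $\epsilon\to0$, these laws converge weakly to the law $P_0$ with density θ on the first axis.

For $j=1,\dots,N$ let $t_j=1+j/(N+1)$ and $D_j=\{|t-t_j|\le\pi/\omega,\ |y|\le1\}$. Take $h=\alpha/\sqrt{2\pi}$. Under $P_0$, as $\alpha\to0$, the ratio $A(\cdot,h)/\alpha$ tends to $1+\delta$ at $(t_j,0)$, while its maximum on $\partial D_j$ tends to $1-\delta$. For small α, therefore,

$$A((t_j,0),h)>\alpha>\max_{\partial D_j}A(\cdot,h).$$

These inequalities persist for $f_\epsilon$ when ε is small. They also give $d(t_j,0)<h<\min_{\partial D_j}d$. So the interior of each $D_j$ contains a local maximum of $A(\cdot,h)$ and a local minimum of $d$. This proves (a) and (b).

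For (c), let $s(z)=\operatorname{sign}z_1$ for the coordinate-wise median and $s(z)=z_1/|z|$ for the spatial median. By rotational symmetry, $x=(t,0)$ is a fixpoint exactly when $\int_{B_x}s(z-x)f_\epsilon(z)\,dz=0$. This integral is continuous in $t$. Let ρ be the radius of $B_x$ under $P_0$. For small α and $t=t_j\pm\pi/(2\omega)$, the integral tends, as $\epsilon\to0$, to

$$\int_0^\rho\{\theta(t+u)-\theta(t-u)\}\,du=\mp\,2\delta\,(1-\cos\omega\rho)/\omega\ne0.$$

For small ε it therefore has a zero near each $t_j$. ■

### PROOF OF THEOREM 5

*Proof:* Let $A_n,d_n,G_n$ refer to $P_n$ at level α, and let $G$ be the map $G_{\alpha/q}$ for $P$. The Gaussian kernel and all its derivatives vanish at infinity in $y$, uniformly for $(x,h)$ in compact subsets of $\mathbb R^p\times(0,\infty)$. Hence $A_n\to qA$ locally uniformly, together with all derivatives. By the implicit function theorem and (A.7), on any compact set $G_n$ is defined for large $n$ and converges to $G$ in $C^1$.

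Choose a closed ball $U\subset D$, centered at $x^*$, on which $\|DG\|\le\lambda<1$. The open sets $G^{-k}(\operatorname{int}U)$ increase with $k$ and, by Theorem 3, cover $\mathbb R^p$. So $G^k(D)\subset\operatorname{int}U$ for some $k$. For large $n$, the map $G_n$ is a contraction of $U$ into itself and $G_n^k(D)\subset U$. Since $U$ can be taken arbitrarily small, this proves the assertions for a ball $D$.

Now let $q=1$, so that the sequence $P_n$ is tight. Put

$$C=\Big\{\frac{2}{\log((1+\alpha)/(2\alpha))}\Big\}^{1/2},\qquad \epsilon=\min\Big\{\frac{1-\alpha}2,\ \frac{\alpha}{4(1+C)}\Big\}.$$

Choose ρ with $P_n(|y|>\rho)\le\epsilon$ for all $n$. If $|x|\ge4\rho$, then $h=d_n(x)$ is defined and $\alpha\ge\frac{1+\alpha}2e^{-2|x|^2/h^2}$. This gives $h\le C|x|$. Using $|y|e^{-|y-x|^2/2h^2}\le|x|+h$, we obtain

$$|G_n(x)|\le\rho+\epsilon(|x|+h)/\alpha\le|x|/2.$$

Thus every orbit enters the ball $\{|x|\le4\rho\}$, and the first part applies to any $D$ containing it. ■

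### PROOF OF COROLLARIES 1 AND 2

*Proof:* Empirical measures converge weakly almost surely, which gives Corollary 1.

For Corollary 2, let $P_j$ have density $f_j$. Choose a closed ball $D_j$, centered at the fixpoint of $G_{\alpha/\pi_j}$ for $P_j$, with $P_j(D_j)>1-\delta$. The vague topology on measures of mass at most 1 is metrizable. So Theorem 5 provides an open neighborhood of $\pi_jP_j$ in which every probability measure has a fixpoint in $D_j$ attracting all of $D_j$.

For large $L$, the mixture translated by $-a_j$ lies in this neighborhood for every $j$, and the balls $D_j+a_j$ are disjoint. Almost surely, the translated empirical measures eventually lie in these neighborhoods too, and fewer than $\delta n$ observations fall outside the ball of their own population. Each of the $g$ fixpoints then attracts at least $(\pi_j-\delta-o(1))n>\alpha n/3$ observations. Any other fixpoint attracts at most $\delta n<\alpha n/3$. ■

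### PROOF OF PROPOSITION 1

*Proof:* Let $a=(2,1)^T$, $b=(3,1)^T$ and $e=(1,1)^T$. Define

$$U(z)=(a\cdot z)^2+(|b\cdot z|-3)_+^2+\delta|z|^2,\qquad M=\int_{|z|<1}\operatorname{sign}(z)\,\nabla U(z)^Tdz,$$

where the sign is taken coordinate-wise. The cap $\{|z|<1,\ b\cdot z>3\}$ is nonempty and lies in the positive quadrant. For $\delta=0$ it follows that $M=c_1aa^T+c_2eb^T$ with $c_1,c_2>0$, so

$$\det M=c_1c_2\det(a,e)\det(a,b)=-c_1c_2.$$

Fix $\delta>0$ so small that $\det M<0$. For small ε, let $f$ be proportional to $e^{-\epsilon U}$ on a disc centered at 0, whose radius is chosen so that the unit disc has mass α.

The fixpoints of $g_\alpha$ are the zeros of the continuous odd map

$$\Psi(x)=-\int_{B_x}\operatorname{sign}(y-x)f(y)\,dy.$$

At $x=0$ this integral vanishes for every radius, so the variation of the radius does not contribute to $D\Psi(0)$. Hence $D\Psi(0)$ is a positive multiple of $\int_{|z|<1}\operatorname{sign}(z)\nabla U^Te^{-\epsilon U}dz$. Its determinant is negative for small ε, so the origin is a zero of index $-1$.

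On each side $|x_j|=\text{const}$ of a large square, $\Psi_j$ has the sign of $x_j$. Thus Ψ has degree 1 on the square, and it must have a zero $x\ne0$. Then $-x$ is a third zero. ■

### PROOF OF COROLLARY 3

*Proof:* Put $K_t=(1-t)K_0+tK_1$ and $c_t=(1-t)c(K_0)+tc(K_1)$. The function $c_t^{-n}$ on $\{(t,y):0<t<1,\ y\in\operatorname{int}K_t\}$ is a multiple of a density in $\mathcal C_n$ on $\mathbb R^{n+1}$. Let $F_\epsilon$ be its convolution with the normal density with covariance $\operatorname{diag}(\epsilon^2,I_n)$.

By Theorem 2, the strict upper level sets of $F_\epsilon$ are connected, so $t\mapsto\max_yF_\epsilon(t,y)$ is quasi-concave. As $\epsilon\to0$, this function tends to $\{c(K_t)/c_t\}^n$ on $(0,1)$. The limit is quasi-concave, is continuous on $[0,1]$, and equals 1 at both ends. Hence $c(K_t)\ge c_t$. ■

## REFERENCES

[1] D. Peña, J. Viladomat, and R. Zamar, Nearest-neighbors medians clustering, Stat Anal Data Min 5 (2012), 349–362.

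[2] K. Fukunaga and L. D. Hostetler, The estimation of the gradient of a density function, with applications in pattern recognition, IEEE Trans Inform Theory 21 (1975), 32–40.

[3] Y. Cheng, Mean shift, mode seeking, and clustering, IEEE Trans Pattern Anal Mach Intell 17 (1995), 790–799.

[4] E. Arias-Castro and W. Qiao, Clustering by hill-climbing: consistency results, arXiv:2202.09023.

[5] I. A. Ibragimov, On the composition of unimodal distributions, Theory Probab Appl 1 (1956), 255–260.

[6] M. Á. Carreira-Perpiñán, A review of mean-shift algorithms for clustering, arXiv:1503.00687.

[7] A. Prékopa, On logarithmic concave measures and functions, Acta Sci Math (Szeged) 34 (1973), 335–343.

[8] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc Amer Math Soc 6 (1955), 170–176.

[9] C. Borell, Convex set functions in d-space, Period Math Hungar 6 (1975), 111–136.

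[10] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J Funct Anal 22 (1976), 366–389.

[11] I. Molchanov and S. Nagy, Depth based on translates of a convex body: geometry, floating bodies, and empirical theory, arXiv:2610.26108.

[12] K. Ishige, P. Salani, and A. Takatsu, Characterization of F-concavity preserved by the Dirichlet heat flow, arXiv:2207.13449.

[13] D. Cordero-Erausquin and B. Klartag, Moment measures, J Funct Anal 268 (2015), 3834–3866.

[14] B. Klartag, Logarithmically-concave moment measures I, arXiv:1309.2767.

[15] A. V. Kolesnikov and E. D. Kosov, Moment measures and stability for Gaussian inequalities, arXiv:1801.00140.

[16] M. Fathi, Stein kernels and moment maps, Ann Probab 47 (2019), 2172–2185.

[17] N. Gozlan and N. Juillet, On a mixture of Brenier and Strassen theorems, Proc London Math Soc 120 (2020), 434–463.

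[18] M. Fathi, N. Gozlan, and M. Prod'homme, A proof of the Caffarelli contraction theorem via entropic regularization, Calc Var Partial Differ Equ 59 (2020), 96.

[19] L. McInnes, J. Healy, and J. Melville, UMAP: uniform manifold approximation and projection for dimension reduction, arXiv:1802.03426.

[20] G. Hargé, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, Probab Theory Related Fields 130 (2004), 415–440.

[21] A. Eskenazis and G. Moschidis, The dimensional Brunn–Minkowski inequality in Gauss space, J Funct Anal 280 (2021), 108914.

[22] E. Milman, S. Nakamura, and H. Tsuji, Gaussian inequalities with different covariance matrices – the heterovariant Gaussian Brunn–Minkowski inequality, arXiv:2610.13596.

[23] R. T. Rockafellar, Convex Analysis, Princeton, Princeton University Press, 1970.

[24] V. Strassen, The existence of probability measures with given marginals, Ann Math Stat 36 (1965), 423–439.

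[25] L. C. Evans and R. F. Gariepy, Measure Theory and Fine Properties of Functions, Boca Raton, CRC Press, 1992.

[26] R. M. Dudley, Real Analysis and Probability, Cambridge, Cambridge University Press, 2002.
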